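\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\overset{d}{\Rightarrow}}

\title{A Second-moment Proof of the Central Limit Theorem\\
for the Neural Activation Scattering Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Sheu and Wu proved a central limit theorem (CLT) for the second layer
of the neural activation scattering transform (NAST) of a Gaussian process.
We give a short elementary proof of that theorem for every Hermite rank and
the whole range of parameters. Young's convolution inequality shows that the
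spectral density of the activated process depends continuously on that of
its input. It follows that the statistic of interest is close in mean square
to a sum of independent variables, and Lindeberg's estimate finishes the
proof. No diagram, multiple stochastic integral, fourth moment theorem or
reduction to polynomials is used. The same inequality also shortens the
proof of the companion non-CLT. Stationary inputs and fractional Brownian
motions are treated together.
\end{abstract}

\section{Introduction}\label{sec:intro}

The scattering transform (ST) of Mallat \cite{Mallat} alternates wavelet
convolutions with the modulus, and serves as a tractable model of a
convolutional network. Other activation functions were allowed in \cite{WB}
for deterministic signals. For random signals they were studied by Liu, Sheu
and Wu \cite{LSW}, who named the resulting transform NAST. Given an input
$X$, a wavelet family $\psi_j$ and an activation $A_1$, the signal entering
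the second activation is
\[
A_1(X\star\psi_{j_1})\star\psi_{j_2}.
\]
Statistical inference from NAST calls for the law of this signal when the
scale $j_2$ is large.

For a fractional Brownian motion and $A_1=|\cdot|$, asymptotic normality at a
single time was obtained in \cite{BMBM}. The main theorem of \cite{LSW}, its
Theorem~1, covers Gaussian inputs with possibly long-range dependence and all
activations of finite variance. It gives a Gaussian limit process when
$2\alpha+\beta>1/r$. Here $\alpha$ and $\beta$ describe the wavelet and the
input at low frequencies, and $r$ is the Hermite rank of the activation. When
$2\alpha+\beta<1/r$, the limit is an $r$-fold Wiener--It\^o integral.

The Gaussian case is the laborious one. Its proof in \cite{LSW} follows
Breuer and Major \cite{BM}: the Hermite series is truncated, all moments are
expanded over diagrams, and the irregular diagrams are eliminated case by
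case. The simplest proof we know for theorems of this type at arbitrary rank
is the one in \cite[Section~1]{Nourdin} and \cite[Chapter~7]{NP}, which
remains the reference in recent work \cite{MPZ}; see \cite{CNN} for
continuous time and \cite{LSW2} for related methods applied to ST. That proof
also truncates the series. It then writes each term as a multiple integral,
estimates its contractions, and invokes the fourth moment theorem \cite{NuP}
and its multivariate version \cite{PT}. Normality comes from these two
theorems, which have substantial proofs of their own.

\subsection{Our contribution}

We prove the CLT of \cite{LSW} without any of these steps. The only fact
about nonlinear Gaussian functionals that we use is the covariance formula
for two Hermite polynomials, with which the proofs above also begin. Their
first step is to bound the variance. We observe that this bound, written in
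the frequency domain and applied to two coupled inputs, already reduces the
problem to independent summands. The remaining tools are Young's inequality,
the Fej\'er kernel and Taylor's formula. No limit theorem for dependent
variables is quoted.

The coupling is that of Malevich \cite{Malevich} and Cuzick \cite{Cuzick},
and the $L^p$ spaces in which we control it are those of Avram and Brown
\cite{AB}. What we add is their combination, which removes the combinatorics
at every rank; see Section~\ref{sec:existing}. We also include a proof of the
non-CLT. There the leading term is handled in the classical way, and only the
estimate of the remainder is simplified.

Throughout, $\dto$ stands for convergence of finite-dimensional
distributions, $u^{\star\ell}$ for the $\ell$-fold convolution power of $u$,
and $\widehat u(\lambda)=\int e^{-i\lambda t}u(t)\,dt$. We write
$\|\cdot\|_q$ for the norm of $L^q(\R)$, and $\|\xi\|=(\E\xi^2)^{1/2}$ for a
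real random variable $\xi$. The continuous functions on $\R$ with compact
support, or vanishing at infinity, form the spaces $C_c$ and $C_0$. Young's
inequality is used in the form
\begin{equation}\label{young}
\|u_1\star\cdots\star u_\ell\|_q\le\prod_{i=1}^{\ell}\|u_i\|_{q_i}
\qquad\text{if}\quad
1-\frac1q=\sum_{i=1}^{\ell}\Big(1-\frac1{q_i}\Big),\quad q,q_i\in[1,\infty].
\end{equation}
For $q=\infty$ and $\ell\ge2$, it bounds the convolution integral at every
point.

Sections~\ref{sec:prelim} and~\ref{sec:nast} fix the assumptions and the
transform. The theorems are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proof}. Two short auxiliary lemmas are proved in the
appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\psi\in L^1(\R)\cap L^2(\R)$ be real-valued, and put
$\Psi=\widehat\psi$ and $\psi_j(t)=2^{-j}\psi(2^{-j}t)$. Then
$\Psi\in L^2\cap C_0$. The scale $j_1\in\Z$ is fixed from now on.

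\begin{Assumption}\label{as:wavelet}
$\Psi(\lambda)=C_\Psi(\lambda)|\lambda|^\alpha$, where $\alpha>0$ and
$C_\Psi$ is bounded and continuous with $C_\Psi(0)>0$. In particular,
$\int\psi=0$.
\end{Assumption}

\subsection{Stationary Gaussian processes and fractional Brownian motions}

\begin{Assumption}\label{as:input}
The input $X$ and the function $f_X(\lambda)=C_X(\lambda)|\lambda|^{\beta-1}$
are of one of two kinds.
\begin{enumerate}
\item[(i)] $X$ is a real, mean-square continuous, stationary Gaussian process
with spectral density $f_X$, where $0<\beta<1$ and $C_X\ge0$ is bounded and
continuous.
\item[(ii)] $X=B_H$ is a two-sided fractional Brownian motion with
$0<H<\min(1,\alpha)$, and $\beta=-2H$, $C_X\equiv1/(2\pi)$.
\end{enumerate}
\end{Assumption}

In case (ii) we normalize $B_H$, and interpret $B_H\star\psi_j$, through the
spectral representation, as in \cite[Section~2.2]{LSW}. Thus in both cases
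$X\star\psi_j$ is the centered stationary Gaussian process with spectral
density and variance
\[
f_{X\star\psi_j}(\lambda)=|\Psi(2^j\lambda)|^2f_X(\lambda),\qquad
\sigma_j^2=\int_\R f_{X\star\psi_j}(\lambda)\,d\lambda .
\]
We leave aside the trivial case $\sigma_{j_1}=0$. The process
$Y=\sigma_{j_1}^{-1}X\star\psi_{j_1}$ has the spectral density
\begin{equation}\label{f}
f(\lambda)=\sigma_{j_1}^{-2}f_{X\star\psi_{j_1}}(\lambda)
=b(\lambda)|\lambda|^{\gamma-1},\qquad \gamma:=2\alpha+\beta>0,
\end{equation}
where
$b(\lambda)=\sigma_{j_1}^{-2}2^{2\alpha j_1}|C_\Psi(2^{j_1}\lambda)|^2C_X(\lambda)$
is bounded and continuous. The function $f$ is an even probability density.
It is continuous off the origin, and it vanishes at infinity because $\Psi$
is bounded and $\beta<1$. Only the origin can therefore prevent $f$ from
lying in $L^q$, and \eqref{f} gives
\begin{equation}\label{fLq}
f\in L^q\quad\text{if }\ 0\le1-\frac1q<\gamma,
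\qquad\quad f\in C_0\quad\text{if }\ \gamma>1.
\end{equation}

Let $W$ be the complex Gaussian white noise on $\R$ with
$W(-\Delta)=\overline{W(\Delta)}$ and Lebesgue control measure. For every
even probability density $g$, take a measurable version of
\[
Y_g(t)=\int_\R e^{i\lambda t}\sqrt{g(\lambda)}\,W(d\lambda).
\]
These processes are real, stationary and jointly Gaussian, with standard
normal marginals and
\begin{equation}\label{cross}
\E[Y_g(s)Y_h(t)]=\int_\R e^{i\lambda(s-t)}\sqrt{g(\lambda)h(\lambda)}\,d\lambda .
\end{equation}
Since only distributions matter, we take $Y=Y_f$.

\subsection{Hermite polynomial expansion}

Let $H_\ell(y)=(-1)^\ell e^{y^2/2}\frac{d^\ell}{dy^\ell}e^{-y^2/2}$. The
functions $H_\ell/\sqrt{\ell!}$ form an orthonormal basis for the standard
Gaussian measure. For jointly Gaussian standard normal variables $N,N'$ one
has \cite[(1.3)]{Nourdin}
\begin{equation}\label{hermite}
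\E[H_k(N)H_\ell(N')]=\mathbf 1_{\{k=\ell\}}\,\ell!\,(\E NN')^\ell .
\end{equation}

\begin{Assumption}\label{as:act}
The real function $A_1(\sigma_{j_1}\cdot)$ is square integrable for the
standard Gaussian measure.
\end{Assumption}

Let $c_\ell$ be its coefficients in this basis. Its Hermite rank is
$r=\min\{\ell\ge1:c_\ell\ne0\}$; if there is no such $\ell$, the processes
studied below vanish. We write
\[
G(y):=A_1(\sigma_{j_1}y)-c_0=\sum_{\ell\ge r}c_\ell\frac{H_\ell(y)}{\sqrt{\ell!}},
\qquad v:=\sum_{\ell\ge r}c_\ell^2<\infty .
\]

\section{Neural activation scattering transform}\label{sec:nast}

\begin{Definition}[\cite{LSW}]
The first- and second-order NAST of $X$ with activations $A_1,A_2$ are
\[
U^{A_1}[j_1]X=A_1(X\star\psi_{j_1}),\qquad
U^{A_1,A_2}[j_1,j_2]X=A_2\big(U^{A_1}[j_1]X\star\psi_{j_2}\big).
\]
\end{Definition}

Put $T=2^{j_2}$. Because $\int\psi=0$, the signal entering $A_2$, observed on
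the time scale $T$, is
\begin{equation}\label{Z}
Z_T(t):=U^{A_1}[j_1]X\star\psi_{j_2}(Tt)
=\frac1T\int_\R\psi\Big(t-\frac sT\Big)G(Y_f(s))\,ds .
\end{equation}

\subsection{More existing results on Gaussian functionals}\label{sec:existing}

Malevich \cite{Malevich} and Cuzick \cite{Cuzick} approximated a stationary
Gaussian process by an $m$-dependent one, by smoothing the spectral density
and keeping the same white noise. Their aim was to count zeros, and Cuzick
also treated integrals of functions of the process. The customary setting of
this method is a square integrable covariance, that is, $f\in L^2$. When
$C_X(0)>0$ this means $\gamma>1/2$, so for $r\ge3$ it misses the range
$1/r<\gamma\le1/2$.

The condition suited to rank $r$ is $f\in L^{r/(r-1)}$. It belongs to the
approach of Avram and Brown \cite{AB}, developed in continuous time in
\cite{ALS}. See Theorem~1.4 of \cite{ALS} for a single Hermite polynomial,
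and Lemma~1.1 there for the use of multilinearity and density that we repeat
in claim (a) below. In that approach normality is obtained from cumulants and
diagrams. Here the same norm controls the Malevich--Cuzick coupling instead.

Separating long blocks by short gaps is Bernstein's device, applied to
$m$-dependent variables in \cite{HR}. The rescaling argument for non-Gaussian
limits is due to Dobrushin and Major \cite{DM}; see also \cite{Taqqu}, and
\cite{CRTT} for wavelet coefficients.

\section{Main Results}\label{sec:main}

Assumptions~\ref{as:wavelet}--\ref{as:act} are in force.
Theorem~\ref{thm:clt} below comprises Theorems~1 and~2 of \cite{LSW}, and
Theorem~\ref{thm:nclt} comprises their Theorems~3 and~4.

\subsection{Gaussian limits}

\begin{Theorem}\label{thm:clt}
If $2\alpha+\beta>1/r$, then, as $j_2\to\infty$,
\[
2^{j_2/2}\,U^{A_1}[j_1]X\star\psi_{j_2}(2^{j_2}t)\ \dto\
V_1(t):=\kappa\int_\R e^{i\lambda t}\Psi(\lambda)\,W(d\lambda).
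\]
The constant $\kappa\ge0$ is finite and satisfies
\begin{equation}\label{kappa}
\kappa^2=\sum_{\ell\ge r}c_\ell^2\,\sigma_{j_1}^{-2\ell}
f_{X\star\psi_{j_1}}^{\star\ell}(0)=\frac1{2\pi}\int_\R R_G(t)\,dt,
\end{equation}
where $R_G$ is the covariance function of $A_1(X\star\psi_{j_1})$.
\end{Theorem}

\begin{Remark}\label{rem:integral}
For $r\ge2$ the integral in \eqref{kappa} converges absolutely. For $r=1$ it
is read as $\lim_{L\to\infty}\int_{-L}^L$. This reading is also needed in
\cite{LSW}, since a merely continuous $C_X$ does not ensure an integrable
covariance.
\end{Remark}

\subsection{Non-Gaussian limits}

\begin{Theorem}\label{thm:nclt}
If $\gamma=2\alpha+\beta<1/r$ and $C_X(0)>0$, then, as $j_2\to\infty$,
\[
2^{j_2\gamma r/2}\,U^{A_1}[j_1]X\star\psi_{j_2}(2^{j_2}t)\ \dto\ V_2(t).
\]
The limit is the $r$-fold Wiener--It\^o integral
\[
V_2(t)=\nu\int'_{\R^r}e^{i(\lambda_1+\cdots+\lambda_r)t}\,
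\frac{\Psi(\lambda_1+\cdots+\lambda_r)}{|\lambda_1\cdots\lambda_r|^{(1-\gamma)/2}}\,
W(d\lambda_1)\cdots W(d\lambda_r),
\]
where
$\nu=\dfrac{c_r}{\sqrt{r!}}\,b(0)^{r/2}
=\dfrac{c_r}{\sqrt{r!}}\,2^{j_1\alpha r}\sigma_{j_1}^{-r}C_\Psi(0)^rC_X(0)^{r/2}$.
\end{Theorem}

For $X=B_H$, a change of variables gives $\sigma_{j_1}=2^{Hj_1}\sigma_0$ and
$f^{\star\ell}(0)=2^{j_1}\sigma_0^{-2\ell}f_{X\star\psi_0}^{\star\ell}(0)$.
This puts $\kappa$ and $\nu$ in the form displayed in
\cite[Theorems~2 and~4]{LSW}. The second activation is added as in
\cite{LSW}.

\begin{Corollary}\label{cor}
Let $(N_T,V)$ be $(T^{1/2},V_1)$ under the hypotheses of
Theorem~\ref{thm:clt}, and $(T^{\gamma r/2},V_2)$ under those of
Theorem~\ref{thm:nclt}. If $A_2$ is measurable and differentiable at $0$,
then
\[
N_T\big\{U^{A_1,A_2}[j_1,j_2]X(Tt)-A_2(0)\big\}\dto A_2'(0)V(t).
\]
If $A_2$ is continuous and positively homogeneous of degree $\chi>0$, then
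\[
N_T^\chi\,U^{A_1,A_2}[j_1,j_2]X(Tt)\dto A_2(V(t)).
\]
\end{Corollary}

\section{Proofs of Results in Section \ref{sec:main}}\label{sec:proof}

Both proofs start from one covariance identity. For an even probability
density $g$, a real weight $w\in L^1\cap L^2$, and a function $u\ge0$ with
$\int u\le1$, set
\[
S_g(w)=\int_\R w(s)G(Y_g(s))\,ds,\qquad
K[u]=\sum_{\ell\ge r}c_\ell^2\,u^{\star\ell}.
\]
These are well defined, since $\|S_g(w)\|\le\sqrt v\,\|w\|_1$ and
$\|K[u]\|_1\le v$. Given two even probability densities $g,h$, take
$u=\sqrt{gh}$, so that $\int u\le1$. By \eqref{cross} and \eqref{hermite},
\begin{equation}\label{covG}
\E\big[G(Y_g(s))G(Y_h(t))\big]
=\sum_{\ell\ge r}c_\ell^2\Big(\int_\R e^{i\lambda(s-t)}u(\lambda)\,d\lambda\Big)^{\ell}
=\int_\R e^{i\lambda(s-t)}K[u](\lambda)\,d\lambda .
\end{equation}
Integrating against $w(s)w(t)$ gives
\begin{equation}\label{cov}
\E[S_g(w)S_h(w)]=\int_\R|\widehat w(\lambda)|^2\,K\big[\sqrt{gh}\,\big](\lambda)\,d\lambda .
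\end{equation}

\subsection{Proof of Theorem \ref{thm:clt}}

Define $p\in(1,\infty]$ by $1-1/p=1/r$. Let $\mathcal B=L^1\cap L^p$ if
$r\ge2$ and $\mathcal B=L^1\cap C_0$ if $r=1$, with the norm
$\|\cdot\|_1+\|\cdot\|_p$. In both cases $C_c$ is dense in $\mathcal B$. Put
$\mathcal D=\{u\in\mathcal B:u\ge0,\ \int u\le1\}$. By \eqref{fLq}, the
hypothesis $\gamma>1/r$ gives $f\in\mathcal D$.

For an integer $m\ge2$, let $f_m=f\star F_m$, where
$F_m(\lambda)=(1-\cos m\lambda)/(\pi m\lambda^2)$ is the Fej\'er kernel. Both
$F_m$ and $f_m$ are even probability densities. Since
$\widehat F_m(t)=(1-|t|/m)_+$, the covariance of $Y_{f_m}$ vanishes at all
lags $|t|\ge m$. We prove three claims.

\begin{enumerate}
\item[(a)] $K$ is a continuous map from $\mathcal D$ to
$(C_0,\|\cdot\|_\infty)$.
\item[(b)] There are numbers $\varepsilon_m\to0$ with the following property.
For each $m$ and each real $w\in L^1\cap L^2$, there are disjoint intervals
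$I_k$, $k\in\Z$, of length $m^2-m$ such that the variables
$\xi_k=S_{f_m}(w\mathbf 1_{I_k})$ are independent and
\[
\Big\|S_f(w)-\sum_k\xi_k\Big\|\le\varepsilon_m\|w\|_2 .
\]
\item[(c)] Let $\varphi\in L^1\cap L^2$ be real and
$w_T=T^{-1/2}\varphi(\cdot/T)$. Then, as $T\to\infty$,
\[
\E\,e^{iS_f(w_T)}\to\exp\big(-\tfrac12K[f](0)\,\|\widehat\varphi\|_2^2\big).
\]
\end{enumerate}

The theorem follows from (c). Indeed, given real numbers $x_1,\dots,x_n$ and
$t_1,\dots,t_n$, take $\varphi(s)=\sum_kx_k\psi(t_k-s)$. By \eqref{Z},
\[
S_f(w_T)=\sum_kx_kT^{1/2}Z_T(t_k),\qquad\text{and}\qquad
|\widehat\varphi(\lambda)|=\Big|\sum_kx_ke^{i\lambda t_k}\Psi(\lambda)\Big| .
\]
The number $K[f](0)$, finite by (a), is the series in \eqref{kappa}. So the
limit in (c) equals $\E\exp(i\sum_kx_kV_1(t_k))$, and the joint
characteristic functions converge. The second expression in \eqref{kappa} is
Fourier inversion; see Lemma~\ref{lem:kappa}.

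\medskip
\noindent\emph{Proof of (a):}
For $\ell\ge r$, Young's inequality \eqref{young} gives
\[
\|u_1\star\cdots\star u_\ell\|_\infty\le
\prod_{i\le r}\|u_i\|_p\prod_{i>r}\|u_i\|_1 .
\]
Convolution is thus a bounded $\ell$-linear map on $\mathcal B$ for the
supremum norm. Its values lie in $C_0$, because this is so on the dense
subspace $C_c$. Hence each map $u\mapsto u^{\star\ell}$ is continuous from
$\mathcal D$ to $C_0$. Moreover, $\|u^{\star\ell}\|_\infty\le\|u\|_p^r$ on
$\mathcal D$, whatever $\ell\ge r$. As $\sum c_\ell^2<\infty$, the series
defining $K$ converges uniformly on bounded subsets of $\mathcal D$.

\medskip
\noindent\emph{Proof of (b):}
The Fej\'er kernels are an approximate identity, so $f_m\to f$ in
$\mathcal D$. The geometric mean $\sqrt{ff_m}$ lies between $f$ and $f_m$ at
each point, so it too tends to $f$ in $\mathcal D$. By (a),
\[
d_m^2:=2\pi\,\big\|K[f]-2K\big[\sqrt{ff_m}\,\big]+K[f_m]\big\|_\infty\longrightarrow0 .
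\]
Put $M^2=2\pi\|K[f]\|_\infty$. By \eqref{cov} and Plancherel's identity,
every weight $w$ satisfies
\begin{equation}\label{two}
\|S_f(w)\|\le M\|w\|_2,\qquad \|S_f(w)-S_{f_m}(w)\|\le d_m\|w\|_2 .
\end{equation}

Sort the intervals $[nm,(n+1)m)$, $n\in\Z$, into $m$ classes according to $n$
modulo $m$. For one of the classes, the union $\Gamma$ of its intervals has
$\int_\Gamma w^2\le\|w\|_2^2/m$. The complement of $\Gamma$ consists of
intervals $I_k$ of length $m^2-m$, separated by gaps of length $m$. The
restrictions of the Gaussian process $Y_{f_m}$ to the $I_k$ are uncorrelated,
so the $\xi_k$ are independent. Their sum converges in mean square to
$S_{f_m}(w\mathbf 1_{\Gamma^c})$, because $w\in L^1$. By \eqref{two},
\[
\Big\|S_f(w)-\sum_k\xi_k\Big\|
\le\|S_f(w\mathbf 1_\Gamma)\|
+\|S_f(w\mathbf 1_{\Gamma^c})-S_{f_m}(w\mathbf 1_{\Gamma^c})\|
\le\Big(\frac M{\sqrt m}+d_m\Big)\|w\|_2 .
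\]

\medskip
\noindent\emph{Proof of (c):}
Since $K[f]\in C_0$, \eqref{cov} and dominated convergence give
\[
\|S_f(w_T)\|^2=\int_\R|\widehat\varphi(\lambda)|^2K[f](\lambda/T)\,d\lambda
\longrightarrow K[f](0)\,\|\widehat\varphi\|_2^2 .
\]
It therefore suffices to show that $\delta(S_f(w_T))\to0$, where
\[
\delta(\xi):=\big|\E\,e^{i\xi}-e^{-\|\xi\|^2/2}\big| .
\]

Fix $m$ and apply (b) to $w_T$, noting that $\|w_T\|_2=\|\varphi\|_2$. The
$\xi_k$ are centered, and the Cauchy--Schwarz inequality gives
\[
|\xi_k|\le a_k\eta_k,\qquad\text{where}\quad
a_k^2=\int_{I_k}w_T(s)^2\,ds,\quad \eta_k^2=\int_{I_k}G(Y_{f_m}(s))^2\,ds .
\]
By stationarity, all the $\eta_k$ have the law of a single variable
$\eta\ge0$, which does not depend on $T$ and has $\E\eta^2=(m^2-m)v<\infty$.
Each $a_k^2$ is the integral of $\varphi^2$ over an interval of length less
than $m^2/T$, so $a:=\sup_ka_k\to0$ as $T\to\infty$. Also,
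$\sum_ka_k^2\le\|\varphi\|_2^2$. Lemma~\ref{lem:delta} now yields
\[
\delta(S_f(w_T))\le2\varepsilon_m\|\varphi\|_2
+\|\varphi\|_2^2\Big(\E\min(\eta^2,a\eta^3)+a^2\|\eta\|^4\Big).
\]
As $T\to\infty$, the last term tends to zero by dominated convergence.
Letting $m\to\infty$ afterwards proves (c), and with it
Theorem~\ref{thm:clt}. \qed

\subsection{Proof of Theorem \ref{thm:nclt}}

In \eqref{Z}, split $G$ into its first term $c_rH_r/\sqrt{r!}$ and the rest,
and write $Z_T=Z_T'+Z_T''$ accordingly. By Slutsky's lemma it is enough to
prove
\[
\text{(a)}\quad T^{\gamma r/2}Z_T'\dto V_2,\qquad\qquad
\text{(b)}\quad T^{\gamma r}\|Z_T''(t)\|^2\to0\ \text{ for every }t.
\]

\noindent\emph{Proof of (a):}
Let $\mathcal I(h)$ be the $r$-fold Wiener--It\^o integral of a symmetric
kernel $h\in L^2(\R^r)$ with $h(-\lambda)=\overline{h(\lambda)}$. We use
three standard facts \cite{Major}:
\begin{itemize}
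\item $\mathcal I$ is real-linear and
$\|\mathcal I(h)\|^2=r!\int_{\R^r}|h|^2$;
\item
$H_r(Y_f(s))=\mathcal I\big(\prod_{k=1}^re^{i\lambda_ks}\sqrt{f(\lambda_k)}\big)$;
\item joint laws are unchanged when every kernel $h$ is replaced by
$T^{-r/2}h(\cdot/T)$.
\end{itemize}
Put $\Lambda=\lambda_1+\cdots+\lambda_r$. By the first two facts,
\[
Z_T'(t)=\frac{c_r}{\sqrt{r!}}\,
\mathcal I\Big(e^{iTt\Lambda}\Psi(T\Lambda)\prod_{k=1}^r\sqrt{f(\lambda_k)}\Big).
\]
By the third fact and \eqref{f}, the process $T^{\gamma r/2}Z_T'$ has the
same finite-dimensional distributions as
\[
t\longmapsto\frac{c_r}{\sqrt{r!}}\,
\mathcal I\Big(e^{it\Lambda}\Psi(\Lambda)
\prod_{k=1}^r\sqrt{b(\lambda_k/T)}\,|\lambda_k|^{(\gamma-1)/2}\Big).
\]
Since $b$ is bounded and continuous, this tends to $V_2(t)$ in mean square by
dominated convergence. The domination is supplied by
\[
\int_{\R^r}|\Psi(\Lambda)|^2\prod_{k=1}^r|\lambda_k|^{\gamma-1}\,
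d\lambda_1\cdots d\lambda_r
=C\int_\R|\Psi(x)|^2|x|^{\gamma r-1}\,dx<\infty .
\]
Here we used $\gamma r<1$ and the fact that, for $y,z>0$ with $y+z<1$, the
function $|\cdot|^{y-1}\star|\cdot|^{z-1}$ is finite off the origin, even,
and homogeneous of degree $y+z-1$.

\medskip
\noindent\emph{Proof of (b):}
Choose $\theta$ with $\gamma r<\theta<\min\{1,\gamma(r+1)\}$, and define $q$
by $1-1/q=\theta/(r+1)$. Then $f\in L^q$ by \eqref{fLq}. Since $\|f\|_1=1$,
\eqref{young} gives $\|f^{\star\ell}\|_{1/(1-\theta)}\le\|f\|_q^{r+1}$ for
all $\ell>r$. Apply \eqref{cov} to $G-c_rH_r/\sqrt{r!}$, and then H\"older's
inequality:
\[
\|Z_T''(t)\|^2
=\sum_{\ell>r}c_\ell^2\int_\R|\Psi(T\lambda)|^2f^{\star\ell}(\lambda)\,d\lambda
\le v\,\|f\|_q^{r+1}\,\|\Psi\|_{2/\theta}^2\;T^{-\theta}.
\]
The norm of $\Psi$ is finite because $\Psi\in L^2\cap L^\infty$. As
$\theta>\gamma r$, claim (b) follows. \qed

\subsection{Proof of Corollary \ref{cor}}

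We have $U^{A_1,A_2}[j_1,j_2]X(Tt)=A_2(Z_T(t))$ and $N_TZ_T\dto V$. In
particular, $Z_T(t)\to0$ in probability. The first assertion follows from
$A_2(z)-A_2(0)=(A_2'(0)+o(1))z$ and Slutsky's lemma. The second follows from
$N_T^\chi A_2(Z_T)=A_2(N_TZ_T)$ and the continuous mapping theorem. \qed

\appendix

\section{Lindeberg's estimate}

This is the textbook computation behind the CLT for independent variables.

\begin{Lemma}\label{lem:delta}
Let $\xi$ be square integrable, and let $\xi_k$ be independent, centered,
square integrable variables whose sum converges in mean square. Then
\[
\delta(\xi)\le2\Big\|\xi-\sum_k\xi_k\Big\|
+\sum_k\Big(\E\min(\xi_k^2,|\xi_k|^3)+\|\xi_k\|^4\Big).
\]
\end{Lemma}

\begin{proof}
The functions $e^{ix}$ and $e^{-x^2/2}$ are $1$-Lipschitz, so
$|\delta(\xi)-\delta(\xi')|\le2\|\xi-\xi'\|$. We may therefore assume that
the sum is finite and equals $\xi$. By independence and the inequality
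$|\prod z_k-\prod z_k'|\le\sum|z_k-z_k'|$, valid in the closed unit disc, we
have $\delta(\xi)\le\sum_k\delta(\xi_k)$. Finally, compare both
$\E\,e^{i\xi_k}$ and $e^{-\|\xi_k\|^2/2}$ with $1-\|\xi_k\|^2/2$, using
\[
|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)\quad(x\in\R),\qquad
|e^{-y}-1+y|\le y^2\quad(y\ge0).\qedhere
\]
\end{proof}

\section{The integral form of $\kappa$}

\begin{Lemma}\label{lem:kappa}
If $\gamma>1/r$, then $\int_\R R_G(t)\,dt=2\pi K[f](0)$, in the sense of
Remark~\ref{rem:integral}.
\end{Lemma}

\begin{proof}
Let $R=\widehat f$ be the covariance function of $Y$, so that $|R|\le1$. By
\eqref{covG}, $R_G=\sum_{\ell\ge r}c_\ell^2R^\ell$ is the Fourier transform
of $K[f]$. The function $K[f]$ is integrable, and it is continuous by claim
(a) in the proof of Theorem~\ref{thm:clt}.

If $r\ge2$, then $f\in L^p$ with $p=r/(r-1)\le2$, and the Hausdorff--Young
inequality gives $R\in L^r$. Hence $|R_G|\le v|R|^r$ is integrable, and
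Fourier inversion at the origin proves the identity.

If $r=1$, then $f\in L^2$. The argument just given for $r=2$ never uses
$c_2\ne0$, so it applies to the sum of the terms with $\ell\ge2$. For the
term $\ell=1$, note that $\gamma>1$, so by \eqref{f} we have $f(0)=0$ and
$f(\lambda)/\lambda$ is integrable. The Riemann--Lebesgue lemma gives
\[
\int_{-L}^LR(t)\,dt=2\int_\R\sin(L\lambda)\,\frac{f(\lambda)}\lambda\,d\lambda
\longrightarrow0=2\pi f(0).\qedhere
\]
\end{proof}

\end{document}
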